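# What Does Agreement Between Two Proximal Estimators Certify? Box–Cox Bounds for Trials With External Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song et al. (2026) estimate placebo incidence in an active-controlled HIV prevention trial from external controls and two binary negative controls. One of their estimators assumes a binary unmeasured confounder, the other assumes a location-shift model, and the two give similar answers. We ask what such agreement implies when neither assumption holds. Our model contains both and also allows logistic selection on a confounder with any distribution. For rare events, the two estimands are the members $\lambda=1$ and $\lambda=0$ of a family of Box–Cox extrapolations. We show that the true incidence is also a member, with an exponent governed by the confounder's skewness and kurtosis. Without shape restrictions, the identified set corresponds exactly to $\lambda\le1$. Exact agreement then proves both estimands correct, but near agreement does not prove either nearly correct. For every log-concave confounder, $-3/2\le\lambda\le3/5$, and both constants are optimal. This gives two-sided bounds with no sensitivity parameter for the confounding. It also limits, from baseline data alone, how much the binary assumption can overstate placebo incidence. A known confounder family gives point identification exactly when its variance function is quadratic. We also bound the error of the rare-event approximation.

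*Keywords:* active-controlled trials, exponential families, log-concavity, negative controls, partial identification

## 1 External Controls in HIV Prevention

### 1.1 Two estimates of placebo incidence for HPTN 083

HPTN 083 compared injectable cabotegravir with daily oral prophylaxis and had no placebo arm. Song et al. (2026) estimated the missing placebo incidence from the placebo arm of the Antibody Mediated Prevention (AMP) study. The trials recruited in different places, so local transmission risk is an unmeasured confounder. Following the proximal approach of Miao et al. (2018), they used baseline sexually transmitted infection (STI) as a negative control outcome and geographic region as a negative control exposure.

Both negative controls are binary, whereas transmission risk is continuous. Each of their estimators therefore needs an additional assumption. The inverse probability of censoring weighted (IPCW) estimator assumes that a dichotomized confounder is sufficient for adjustment. The two-stage regression estimator assumes that the confounder distribution differs between trials and regions only in location. The estimated one-year incidences ranged from 4.3% to 5.5%, and the authors emphasize their consistency.

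Both assumptions may be false. If trial membership follows a logistic regression on a continuous, non-normal confounder, then typically neither holds. We ask where the truth lies relative to the two estimands in that case, and whether a small gap between them implies a small error.

### 1.2 Gaps in existing methods

Regression-based proximal methods for multiplicative and survival models rely on location-shift assumptions (Liu et al., 2024; Li et al., 2024; Xu et al., 2026). Cobzaru et al. (2022) give bias formulas for linear structural models, in terms of unknown latent coefficients.

The closest bounds are those of Ghassami et al. (2026), which drop completeness but require a nonnegative bridge function. This is restrictive with binary proxies. An outcome bridge forces HIV risk to be affine in STI risk. A nonnegative treatment bridge forces the primary trial's STI prevalence to lie between the two regional prevalences of the external trial, which excludes extrapolation. Our bounds require neither bridge.

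Related ideas appear in the difference-in-differences literature. Ding and Li (2019) use two estimators to bracket an effect, and Roth and Sant'Anna (2023) study sensitivity to the outcome scale. A recent preprint (arXiv:2612.25411) lets that scale range over the family of Box and Cox (1964). Here we derive both the family and the range of its exponent from the latent variable model.

### 1.3 Method development and HPTN 083 application

Our main tool is an identity linking the curvature of the STI–HIV relationship to the variance function of the confounder. Combined with a sharp skewness–kurtosis inequality for log-concave densities, it turns the gap between the two estimands into an error bound.

Section 2 gives the model and results. Section 3 illustrates them with published summaries of the two trials, and Section 4 discusses limitations. Proofs are in the Supplement.

## 2 Methods

### 2.1 Notation and setup

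Let $R=0$ denote the primary trial and $R=1$ the external trial. Let $T(0)$ be the time to infection under placebo, $Z$ a binary negative control exposure, $W\ge0$ a negative control outcome, and $U$ a scalar unmeasured confounder. We fix a time $t$ and a stratum of the measured covariates $X$. All parameters may depend on this stratum.

A *cell* is a value of $(R,Z)$. We label the two external cells $0$ and $1$, in either order, and label a target cell of the primary trial $*$. For $j\in\{0,1,*\}$, put
$$
w_j=E(W\mid\text{cell }j),\qquad F_j=P\{T(0)\le t\mid\text{cell }j\}.
$$
The $w_j$ are identified at baseline, and $F_0,F_1$ are identified under censoring at random. Averaging bounds on $F_*$ over $(Z,X)$ given $R=0$ yields bounds on the trial's placebo incidence.

**Assumption 1 (Negative controls).** $(Z,R)$ is independent of $(T(0),W)$ given $U$, and $w_0\ne w_1$.

**Assumption 2 (Outcome models).** For some $\alpha$, $\beta$, $\gamma\ne0$ and $\Lambda>0$,
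$$
E(W\mid U)=e^{\alpha+\gamma U},\qquad P\{T(0)>t\mid U\}=\exp(-\Lambda e^{\beta U}).
$$

These are the log-linear and Cox models of Song et al. (2026), the latter needed only at time $t$. We replace their two assumptions on the distribution of $U$ by a single one. For a probability measure $\nu$, write $\nu_\theta(du)\propto e^{\theta u}\nu(du)$ for its exponential tilt.

**Assumption 3 (Tilt and shift).** There are a probability measure $\nu$, a constant $\delta\ge0$ and numbers $\theta_j$ such that, in cell $j$,
$$
U\overset{d}{=}\Xi+\delta\theta_j+\eta,\qquad \Xi\sim\nu_{\theta_j}.
$$
Here $\eta$ is independent of $\Xi$, has the same law in every cell, and has $Ee^{\beta\eta}$ and $Ee^{\gamma\eta}$ finite. The points $\theta_j,\theta_j+\beta,\theta_j+\gamma$ lie in the interior $I$ of $\{\theta:\int e^{\theta u}\nu(du)<\infty\}$.

All ingredients of Assumption 3 are unknown. It covers three models.

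- **Binary confounder.** Any laws that charge both $0$ and $1$, and no other point, are tilts of each other. This is the IPCW model.
- **Location shift.** Take $\nu$ to be a point mass and $\delta=1$. This is the two-stage model, with an arbitrary error $\eta$.
- **Logistic selection.** If $P(\text{cell }j\mid U)\propto e^{a_j+\theta_jU}$, the cell laws are tilts of each other, whatever the pooled law of $U$. Here $\delta=0$ and $\eta=0$.

We first study the mean cumulative hazard
$$
m_j=E(\Lambda e^{\beta U}\mid\text{cell }j).
$$
For rare events $m_j\approx F_j$, and Section 2.3 bounds the difference. We call $(w_0,w_1,w_*,m_0,m_1)$ the *five means*. Statements about identified sets and optimality refer to the information in these means. Put
$$
\bar s=\frac{\log(m_1/m_0)}{\log(w_1/w_0)},\qquad \ell_j=\log(w_*/w_j).
$$
For $\lambda\ne0$, define the Box–Cox extrapolation
$$
\Psi_\lambda=\Psi_\lambda(m_0,m_1)=\big\{(1-\tau_\lambda)m_0^\lambda+\tau_\lambda m_1^\lambda\big\}_+^{1/\lambda},
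\qquad \tau_\lambda=\frac{w_*^\lambda-w_0^\lambda}{w_1^\lambda-w_0^\lambda}, \tag{1}
$$
where $0^{1/\lambda}=\infty$ for $\lambda<0$. Its limit at $\lambda=0$ is $\Psi_0=m_0(w_*/w_0)^{\bar s}$.

For binary $W$, an outcome bridge is an affine function of $W$ that reproduces the risks in both external cells. The stratum-specific IPCW estimand, truncated at zero, is therefore $\Psi_1(F_0,F_1)$. The two-stage method regresses the log hazard on log prevalence. Under the rare-event approximation, the IPCW and two-stage estimands are thus $\Psi_1$ and $\Psi_0$.

Lemma S1 shows that $\Psi_\lambda$ is monotone in $\lambda$. It is nondecreasing, constant or nonincreasing according as $\bar s(1-\bar s)\ell_0\ell_1$ is positive, zero or negative.

### 2.2 A Box–Cox approach to proximal inference

Define
$$
K(\theta)=\log\int e^{\theta u}\nu(du)+\frac{\delta\theta^2}{2},\qquad
D(\theta)=\frac{K''''(\theta)}{K''(\theta)^2}-\frac{K'''(\theta)^2}{K''(\theta)^3}.
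$$
Since $w_0\neq w_1$, we have $K''>0$ on $I$. The quantity $D(\theta)$ is the excess kurtosis minus the squared skewness of the convolution $\nu_\theta*N(0,\delta)$. The variance function $V$, defined by $V(K'(\theta))=K''(\theta)$, satisfies $V''(K'(\theta))=D(\theta)$.

#### 2.2.1 Case 1: Arbitrary confounder distribution

**Theorem 1 (Box–Cox representation).**

(a) *Under Assumptions 1–3,*
$$
m_*=\Psi_\lambda\quad\text{with}\quad\lambda=-D(\tilde\theta)/2
$$
*for some $\tilde\theta$ in the convex hull of the points $\theta_j,\theta_j+\beta,\theta_j+\gamma$, $j\in\{0,1,*\}$.*

(b) *Fix $w_0,w_1,w_*\in(0,1)$ with $w_0\ne w_1$, and $m_0,m_1>0$. The set of values of $m_*$ compatible with these means, a binary $W$ and Assumptions 1–3 is exactly $\{\Psi_\lambda:\lambda\le1\}\cap(0,\infty)$.*

The following calculation explains the result. By Assumption 3, $E(e^{bU}\mid\text{cell }j)$ equals $\exp\{K(\theta_j+b)-K(\theta_j)\}$ times a factor that does not depend on $j$, for $b\in\{\beta,\gamma\}$. Hence the points $(\log w_j,\log m_j)$ lie on a curve
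$$
x(\theta)=c_W+K(\theta+\gamma)-K(\theta),\qquad y(\theta)=c_T+K(\theta+\beta)-K(\theta), \tag{2}
$$
along which $x$ is strictly monotone. Suppose $\beta\notin\{0,\gamma\}$ and write $\mu_b=K'(\theta+b)$. The slope $s=dy/dx$ satisfies
$$
s=\frac{\mu_\beta-\mu_0}{\mu_\gamma-\mu_0},\qquad \frac{s}{1-s}=\frac{\mu_\beta-\mu_0}{\mu_\gamma-\mu_\beta}.
$$
Now $d\mu_b/d\theta=V(\mu_b)$ and $dx/d\theta=\mu_\gamma-\mu_0$. With square brackets denoting divided differences,
$$
\frac{d}{dx}\log\Big|\frac{s}{1-s}\Big|
=\frac{V[\mu_0,\mu_\beta]-V[\mu_\beta,\mu_\gamma]}{\mu_\gamma-\mu_0}
=-V[\mu_0,\mu_\beta,\mu_\gamma]. \tag{3}
$$
The right side is a value of $-V''/2$, however large $\beta$ and $\gamma$ are. Along a Box–Cox curve, the left side is the constant $\lambda$.

The restriction $\lambda\le1$ is Pearson's inequality $D\ge-2$, in which equality holds only for two-point laws. The binary model is therefore an extreme case, and $\Psi_1$ is an endpoint of the identified set. This one-sided comparison can also be deduced from the total positivity of exponential families (Karlin, 1968).

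**Corollary 1 (Agreement without shape restrictions).** *Suppose Assumptions 1–3 hold.*

(a) *If $\Psi_0=\Psi_1$, both equal $m_*$. Otherwise, $m_*-\Psi_1$ is zero or has the sign of $\Psi_0-\Psi_1$.*

(b) *If $w_0<w_1<w_*<1$, the identified set is $(m_1,\Psi_1]$ when $0<\bar s<1$, and $[\Psi_1,\infty)$ when $\bar s>1$.*

Thus the two-stage estimand reveals the direction of the IPCW bias even when its own model is false. The size of the gap is less informative. As $\bar s\to1$, the ratio $\Psi_0/\Psi_1$ tends to one, but the sets in (b) do not shrink to a point.

#### 2.2.2 Case 2: Log-concave confounder distribution

A qualitative restriction removes this discontinuity.

**Assumption 4 (Log-concavity).** The measure $\nu$ has a log-concave density or is a point mass.

This includes normal, truncated normal, uniform, logistic and Laplace laws, as well as the location-shift model with an arbitrary error. Under logistic selection, it suffices that the pooled density of $U$ be log-concave, because $\log\sum_j e^{a_j+\theta_ju}$ is convex in $u$.

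**Theorem 2 (Log-concave bounds).** *Suppose Assumptions 1–4 hold.*

(a) *We have $m_*=\Psi_\lambda$ for some $\lambda\in[-3/2,\,3/5]$. Consequently,*
$$
\min(\Psi_{-3/2},\Psi_{3/5})\le m_*\le\max(\Psi_{-3/2},\Psi_{3/5}). \tag{4}
$$

(b) *If $w_*$ is not strictly between $w_0$ and $w_1$, then*
$$
\Psi_1\le m_*\exp\Big\{\frac5{16}\log\frac{w_*}{w_0}\,\log\frac{w_*}{w_1}\Big\}. \tag{5}
$$

(c) *Let $d=\log(\max_jw_j/\min_jw_j)$. As $d\to0$ with $|\bar s|\le M$,*
$$
\log(m_*/\Psi_0)=\{\lambda+O(d)\}\log(\Psi_1/\Psi_0),
$$
*where $\lambda$ is as in (a) and the implied constant depends only on $M$.*

(d) *None of the constants $-3/2$, $3/5$ and $5/16$ can be improved, even with binary $W$, logistic selection and compactly supported $U$.*

The proof rests on the inequality $-6/5\le D\le3$ for log-concave densities (Lemma S2). The uniform law attains the lower limit and the symmetric Laplace law attains the upper limit.

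Part (c) answers our opening question. To first order on the log scale, the truth lies at most three fifths of the gap from the two-stage estimand toward IPCW, or at most one and a half gaps in the other direction. Inequality (4) is the exact version and holds for any strength of confounding.

Part (b) concerns the error that matters for an efficacy claim, since overstating placebo incidence overstates efficacy. Its factor involves no HIV outcomes, so it can be computed at enrollment.

#### 2.2.3 Case 3: Known confounder family

One may also ask which other confounder models give an exact formula.

**Theorem 3 (Point identification).** *Fix $(\nu,\delta)$, take $\eta=0$, and allow $W$ to be any nonnegative variable. As the remaining parameters vary subject to Assumptions 1–3, $m_*$ is a function of the five means if and only if $V(\mu)=v_0+v_1\mu+v_2\mu^2$ for some constants $v_0,v_1,v_2$. In that case, $m_*=\Psi_{-v_2}$.*

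Morris (1982) showed that, up to affine maps and convolution powers, exactly six natural exponential families have a variance function of this form. They are the normal, Poisson, binomial, gamma, negative binomial and generalized hyperbolic secant families. Table 2 lists their exponents. In particular, $\Psi_0$ is exact for a Poisson confounder, so the two-stage method is not confined to continuous confounders.

### 2.3 Accounting for the rare-event approximation

Theorems 1–3 are exact statements about mean cumulative hazards. To transfer them to cumulative incidence, we quantify the rare-event assumption of Song et al. (2026).

**Assumption 5 (Bounded risk).** $\Lambda e^{\beta U}\le\varepsilon$ almost surely.

**Theorem 4 (Cumulative incidence).** *Suppose Assumptions 1–3 and 5 hold.*

(a) *With $\lambda$ as in Theorem 1(a), there are $a\in[e^{-\varepsilon},1]$ and $b\in[1,e^{\varepsilon}]$ such that*
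$$
F_*=F_1\big\{\Psi_\lambda\big((F_0/F_1)^b,\,1\big)\big\}^{a}. \tag{6}
$$

(b) *Suppose also that Assumption 4 holds, $w_1$ lies between $w_0$ and $w_*$, and $F_1\ge F_0$. Then the IPCW estimand satisfies*
$$
\Psi_1(F_0,F_1)\le F_*\exp\Big(\frac5{16}\ell_0\ell_1+\frac\varepsilon2\Big).
$$

The right side of (6) is monotone in each of $a$, $b$ and $\lambda$ separately. Under Assumption 4, bounds on $F_*$ follow by evaluating it at eight corners.

For inference with finitely many strata, one can take the union of these bounds over any joint confidence region for the observable proportions. The union has at least the coverage of that region. It may be uninformative when the region includes $w_0=w_1$.

## 3 Case Study: Illustration With HIV Prevention Trials

### 3.1 Bounding counterfactual HIV incidence

This section uses published summaries and ignores covariates and sampling error. It is not a reanalysis of participant data.

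Song et al. (2026) report rectal gonorrhea or chlamydia in 82 of 685 AMP placebo participants and 679 of 4,409 HPTN 083 participants with results. Latin America contributed 47.6% and 42.9% of the two samples. We apply their regional odds ratio of 0.74 within each trial. The resulting prevalences outside and inside Latin America are about $(w_0,w_1)=(0.105,0.136)$ in AMP and $(0.137,0.177)$ in HPTN 083.

For the Latin American cell of HPTN 083, $\ell_0\ell_1=0.138$. By (5), $\Psi_1$ exceeds the truth by a factor of at most 1.044, whatever the HIV outcomes. Without log-concavity, the factor can approach $w_*/w_1=1.30$. For the other cell, the factor in (5) is below 1.001.

Song et al. do not report regional HIV incidence. Table 1 therefore uses three hypothetical regional ratios, each scaled to the overall AMP placebo incidence of 2.98%.

**Table 1.** One-year placebo incidence (%) in HPTN 083 under the rare-event approximation, averaged over regions.

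| $m_1/m_0$ | IPCW | Two-stage | Bounds, any $\nu$ | Bounds, log-concave $\nu$ |
|---|---|---|---|---|
| 1.15 | 3.44 | 3.42 | 3.20 to 3.44 | 3.38 to 3.43 |
| 1.50 | 4.32 | 4.43 | at least 4.32 | 4.35 to 4.84 |
| 2.00 | 5.22 | 5.86 | at least 5.22 | at least 5.40 |

In the last row, the extrapolation is steep enough that $\Psi_{-3/2}=\infty$ in the Latin American cell. The first-order rule of Theorem 2(c) should not replace (4) in such a case.

### 3.2 Implications for absolute efficacy

A lower bound on placebo incidence is enough to bound efficacy from below. With the observed cabotegravir incidence of 0.41%, the log-concave bounds in Table 1 give relative efficacies of at least 87.9%, 90.6% and 92.4%.

Theorem 4(b) gives a statement without the rare-event approximation. Suppose Latin America has the higher HIV risk in AMP and $\varepsilon=0.1$. An IPCW estimand of 5.5% then implies a true placebo incidence of at least 5.0%. The implied efficacy can fall from 92.5% only to 91.8%.

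## 4 Discussion

The two estimators of Song et al. (2026) belong to one family, indexed by the shape of the confounder distribution. Under Assumptions 1–3, their difference gives the direction of the IPCW bias. Under log-concavity, it also controls the size of both errors in the sense of Theorem 2. Table 2 summarizes the results. Its row for infinitely divisible laws uses the inequality $D\ge0$ for that class (Rohatgi and Székely, 1989), which is closed under tilting and normal convolution.

**Table 2.** Confounder models and their Box–Cox exponents.

| Confounder model | Exponent $\lambda$ | Consequence for $m_*$ |
|---|---|---|
| Binary | $1$ | IPCW is exact |
| Location shift, normal or Poisson | $0$ | Two-stage is exact |
| Binomial with $N$ trials | $1/N$ | Point identified |
| Gamma, negative binomial or generalized hyperbolic secant, with convolution index $k$ | $-1/k$ | Point identified |
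| Log-concave | $[-3/2,\,3/5]$ | Bounded by (4) |
| Infinitely divisible | $\le0$ | Two-stage lies between IPCW and the truth |
| Arbitrary | $\le1$ | IPCW is an endpoint of the identified set |

The model can be checked at baseline. If a second negative control outcome also follows a log-linear model, its means can take the place of the $m_j$. Under log-concavity, any three cells with distinct prevalences must then satisfy (4).

There are three limitations. First, we retain a scalar confounder and the outcome models of Assumption 2, and we require region and trial to move the confounder along the same one-parameter family. Agreement says nothing about failures of these conditions. Second, the exponents in (4) are optimal, but we do not claim that its endpoints are attained for every fixed set of five means. Third, the full joint distribution of STI status and infection time may contain information beyond those means.

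---

# SUPPLEMENTARY MATERIAL

## S1 Technical Proofs

Throughout, $x_j=\log w_j$ and $y_j=\log m_j$.

### S1.1 Box–Cox curves

For $\lambda\ne0$, let $v_\lambda(x)=\lambda^{-1}\log(A+Be^{\lambda x})$, with $A,B$ chosen so that $v_\lambda(x_j)=y_j$ for $j=0,1$. Let $v_0$ be the line through the same two points. The domain of $v_\lambda$ is an open interval containing $x_0$ and $x_1$. It contains $x_*$ exactly when $0<\Psi_\lambda<\infty$, and then $\log\Psi_\lambda=v_\lambda(x_*)$.

The slope $s_\lambda=v_\lambda'$ equals $Be^{\lambda x}/(A+Be^{\lambda x})$ for $\lambda\neq0$. For every $\lambda$, it satisfies
$$
s_\lambda'=\lambda s_\lambda(1-s_\lambda), \tag{S1}
$$
and it equals $\bar s$ somewhere between $x_0$ and $x_1$.

**Lemma S1.** *The map $\lambda\mapsto\Psi_\lambda\in[0,\infty]$ is continuous. It is constant if $\bar s(1-\bar s)\ell_0\ell_1=0$. Otherwise it is monotone in the direction given by the sign of this product, and strictly so where $0<\Psi_\lambda<\infty$.*

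*Proof.* Continuity and the constant case follow from (1). Suppose the product is nonzero, and let $\sigma$ be the sign of $\bar s(1-\bar s)$. By (S1), each $s_\lambda$ stays in the component of $\mathbb R\setminus\{0,1\}$ containing $\bar s$. On that component, $L(s)=\log|s/(1-s)|$ has a derivative of sign $\sigma$.

Let $\lambda>\lambda'$. By Rolle's theorem, $s_\lambda(x^\circ)=s_{\lambda'}(x^\circ)$ for some $x^\circ$ strictly between $x_0$ and $x_1$. On the common domain, (S1) gives
$$
L(s_\lambda)-L(s_{\lambda'})=(\lambda-\lambda')(x-x^\circ).
$$
Thus $\sigma(v_\lambda-v_{\lambda'})$ strictly decreases before $x^\circ$ and strictly increases after it. It vanishes at $x_0$ and $x_1$, so it has the sign of $(x-x_0)(x-x_1)$. Taking $x=x_*$ proves strict monotonicity on $\{\lambda:0<\Psi_\lambda<\infty\}$.

Any violation of monotonicity involving the values $0$ or $\infty$ would, by the intermediate value theorem, produce a violation on that set. ∎

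### S1.2 Proof of Theorem 1

(a) If $\beta\in\{0,\gamma\}$ or $w_*\in\{w_0,w_1\}$, then (2) gives $m_*=\Psi_\lambda$ for every $\lambda$. Otherwise, let $J$ be the interval spanned by $x_0,x_1,x_*$. Let $\rho(x)$ denote the right side of (3), so that $s'=\rho s(1-s)$ on $J$. The function $s(1-s)$ does not vanish on $J$.

Put $G_\lambda(x)=(e^{\lambda x}-1)/\lambda$ and $G_0(x)=x$. Transform the curve (2) to $(G_\lambda(x),G_\lambda(y))$. Its slope is $e^{\lambda(y-x)}s$, and
$$
\frac{d}{dx}\big\{e^{\lambda(y-x)}s\big\}=e^{\lambda(y-x)}s(1-s)\{\rho(x)-\lambda\}.
$$
The transformed curve is therefore convex for one of the choices $\lambda=\min_J\rho$ and $\lambda=\max_J\rho$, and concave for the other. Its second divided difference at the three cells is continuous in $\lambda$, so it vanishes for some $\lambda\in\rho(J)$. For this $\lambda$ the three transformed points are collinear, which says that $m_*=\Psi_\lambda$.

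By the mean value theorem for divided differences, every value of $\rho$ equals $-D(\tilde\theta)/2$ for some $\tilde\theta$ in the stated convex hull.

(b) If $Y$ has mean zero, variance one and skewness $\varsigma$, then $0\le E(Y^2-\varsigma Y-1)^2=D+2$. Hence (a) gives $\lambda\le1$.

Conversely, fix $\lambda\le1$ with $0<\Psi_\lambda<\infty$ and set $m_*=\Psi_\lambda$. We construct a model with $\eta=0$ and $E(W\mid U)\le1$ that produces all three points $(w_j,m_j)$.

*The case $\lambda=0$.* Take $U=\theta_j=\log w_j$ in cell $j$, with $\alpha=0$, $\gamma=1$, $\beta=\bar s$ and $\Lambda=m_0w_0^{-\bar s}$. This also covers every case in which $\Psi_\lambda$ is constant in $\lambda$, so we exclude those cases below.

*The case $\lambda<0$.* Let $\varphi$ be the affine function with $\varphi(w_j^\lambda)=m_j^\lambda$ for all three cells. Choose $p\in(\max_jw_j,1)$ close enough to $\max_jw_j$ that $\varphi(p^\lambda)>0$. Define $\theta_j>0$ by $w_j^\lambda=p^\lambda(1+1/\theta_j)$.

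In cell $j$, let $-U$ be gamma with shape $-1/\lambda$ and rate $\theta_j$. These laws are tilts of each other, and $Ee^{bU}=(1+b/\theta_j)^{1/\lambda}$ for $b>-\theta_j$. Set
$$
e^\alpha=p,\qquad\gamma=1,\qquad\Lambda^\lambda=\varphi(p^\lambda),\qquad\beta=p^\lambda\varphi'/\varphi(p^\lambda).
$$
Then $\Lambda^\lambda(1+\beta/\theta_j)=\varphi(w_j^\lambda)=m_j^\lambda>0$. Thus $\beta>-\theta_j$, all the means match, and $E(W\mid U)\le p$.

*The case $0<\lambda\le1$.* Collinearity is symmetric in the three points, so we may relabel them to have $w_0<w_*<w_1$. By Lemma S1, it suffices to attain every value from $\Psi_1$ to $\Psi_0$, the latter excluded.

Let $\varphi$ now be the affine function with $\varphi(w_j)=m_j$ for $j=0,1$. Choose $0<p_-<w_0$ and $w_1<p_+<1$ with $\varphi(p_\pm)>0$. Let $\nu$ be uniform on $\{0,1\}$, and set
$$
\pi_j=\frac{w_j-p_-}{p_+-p_-},\qquad\theta_j=\operatorname{logit}\pi_j,\qquad\gamma^\circ=\log(p_+/p_-).
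$$
Give the two values of $U$ the STI risks $p_\pm$ and cumulative hazards $\varphi(p_\pm)$. This model has $\delta=0$ and $\gamma=\gamma^\circ$, and it attains $\Psi_1$.

Now hold $\nu,\theta_0,\theta_1$ fixed and let $\gamma$ decrease from $\gamma^\circ$ toward $0$. Choose $\delta$, and then $\beta$, to solve
$$
\int_{\theta_0}^{\theta_1}\!\!\int_0^\gamma K''(\theta+b)\,db\,d\theta=x_1-x_0,\qquad
\int_{\theta_0}^{\theta_1}\!\!\int_0^\beta K''(\theta+b)\,db\,d\theta=y_1-y_0.
$$
Here $K''$ is $\delta$ plus a fixed positive bounded function. The first equation determines a continuous $\delta(\gamma)$, which is positive for $\gamma<\gamma^\circ$ and tends to infinity as $\gamma\to0$. The left side of the second is strictly increasing in $\beta$, and is onto $\mathbb R$ when $\delta>0$. Its root is therefore continuous on $(0,\gamma^\circ]$.

Choose $\alpha,\Lambda$ to match $w_0,m_0$, and choose $\theta_*\in(\theta_0,\theta_1)$ to match $w_*$. The resulting target mean is continuous in $\gamma$. Since $K'''$ and $K''''$ are bounded and do not depend on $\delta$, we have $D\to0$ uniformly as $\delta\to\infty$. By (a), the target mean tends to $\Psi_0$, so every intermediate value is attained.

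Finally, the largest value of $E(W\mid U)$ along this path is $w_1e^\gamma/(1-\pi_1+\pi_1e^\gamma)$. It increases in $\gamma$ and equals $p_+<1$ at $\gamma^\circ$. ∎

### S1.3 Proof of Corollary 1

Part (a) follows from Theorem 1 and Lemma S1. Indeed, $0<\Psi_0<\infty$, so $\Psi_0=\Psi_1$ only in the constant case.

For (b), let $\bar s>0$ and $\lambda=-k\to-\infty$. Then $\tau_\lambda-1\sim(w_1/w_0)^{-k}$, and
$$
\Psi_{-k}=m_1\Big[1-\{1+o(1)\}(w_1/w_0)^{k(\bar s-1)}\Big]_+^{-1/k}.
$$
This tends to $m_1$ if $\bar s<1$ and is eventually infinite if $\bar s>1$. Lemma S1 and Theorem 1(b) give the stated sets. ∎

### S1.4 A skewness–kurtosis inequality

**Lemma S2.** *For every log-concave density, the excess kurtosis minus the squared skewness lies in $[-6/5,\,3]$.*

For comparison, the sharp lower bound over unimodal laws is $-186/125$ (Klaassen et al., 2000). Our proof uses the density-crossing method, as in Eskenazis et al. (2018) and Eitan (2021). Step 1 is known (Bubeck and Eldan, 2014), and the comparison family in Step 2 is the one used by Eitan.

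*Proof.* Let $f$ be log-concave with mean zero, variance one and skewness $\varsigma$. We write $D_f$ for the quantity to be bounded. We repeatedly use the following fact: on an interval where $\log g$ is affine, the set $\{f\ge g\}$ is an interval. An empty interval is represented by equal endpoints. Pointwise inequalities below hold almost everywhere.

*Step 1: skewness.* Let $g(u)=e^{-(u+1)}1\{u\ge-1\}$, which shares the moments of $f$ through order two. Let $t_1\le t_2$ be the endpoints of $\{u\ge-1:f\ge g\}$.

If $t_2=\infty$, then $(u+1)(u-t_1)(f-g)$ is nonnegative with integral zero, so $f=g$. Otherwise $(u+1)(u-t_1)(u-t_2)(f-g)\le0$. Integration gives $\varsigma\le2$, with equality only if $f=g$.

By reflection, $|\varsigma|\le2$. The exponential laws have $D=2$, so we may assume $|\varsigma|<2$.

*Step 2: upper bound.* Let $g$ be the density of $a(E_1-1)-b(E_2-1)$, where $E_1,E_2$ are independent standard exponentials, $a,b>0$ and $a^2+b^2=1$. Its skewness $2(a^3-b^3)$ ranges over $(-2,2)$. Choose $a,b$ so that $f$ and $g$ share their moments through order three.

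The function $\log g$ is affine on each side of the mode. Hence $\{f\ge g\}$ is a union of two intervals with endpoints $t_1\le t_2\le t_3\le t_4$. If an endpoint is infinite, the product of $f-g$ with some nonzero polynomial of degree at most three has constant sign, which forces $f=g$. Otherwise $\prod_i(u-t_i)(f-g)\le0$. In both cases $\int u^4f\le\int u^4g$, so
$$
D_f\le D_g=6(a^4+b^4)-4(a^3-b^3)^2=2+8a^3b^3\le3.
$$

*Step 3: reduction of the lower bound.* The skewness of the density proportional to $e^{\theta u}$ on $[-1,1]$ is continuous in $\theta$ and tends to $\mp2$ as $\theta\to\pm\infty$. Some affine image $g$ of such a density therefore shares the moments of $f$ through order three.

Let $[t_1,t_4]$ be its support, and let $t_2\le t_3$ be the endpoints of $\{f\ge g\}\cap[t_1,t_4]$. Outside the support, $f\ge g=0$. Thus $\prod_i(u-t_i)(f-g)\ge0$, and $D_f\ge D_g$.

*Step 4: tilted uniform laws.* For this family, $K''(\theta)=k(\theta)=\theta^{-2}-\sinh^{-2}\theta$ and $D=(kk''-k'^2)/k^3$. Write $S=\sinh\theta$ and $C=\cosh\theta$. Differentiation gives
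$$
P(\theta):=\tfrac54\theta^6S^6k^3\big(D+\tfrac65\big)
=4S^6+\theta^6-12\theta^2S^4-3\theta^4S^2-5\theta^4S^4+10\theta^3S^3C.
$$
We show that $P\ge0$. The function $D$ is even and analytic at zero, with $D(0)=-6/5$. Hence $P(\theta)=O(\theta^{14})$. With $z=2\theta$,
$$
\begin{aligned}
128P={}&16(\cosh3z-6\cosh2z+15\cosh z-10)+2z^6-12z^4(\cosh z-1)\\
&-(48z^2+5z^4)(\cosh2z-4\cosh z+3)+20z^3(\sinh2z-2\sinh z).
\end{aligned}
$$
Let $(n)_i$ denote the falling factorial. For even $n\ge14$, the coefficient of $z^n/n!$ is $16\cdot3^n-2^nA_n+B_n$, where
$$
A_n=96+12(n)_2-\tfrac52(n)_3+\tfrac5{16}(n)_4,\qquad
B_n=240+192(n)_2-40(n)_3+8(n)_4.
$$
Since $B_n>0$, it suffices to show that $A_n<16(3/2)^n$. For $n=14$ and $n=16$, this follows from $4327.5<4670$ and $8226<10509$.

For $n\ge18$, we have $A_n\le\frac5{16}(n)_4$. At $n=18$ this bound is $22950$, whereas $16(3/2)^{18}>23646$. Increasing $n$ by two multiplies $(n)_4$ by at most $380/240<9/4$, so the inequality persists. All Taylor coefficients of the even entire function $P$ are therefore nonnegative. ∎

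### S1.5 Models with a prescribed limiting exponent

**Lemma S3.** *Fix $(\nu,\delta)$ with $K''>0$, a point $\theta^\circ\in I$, and $\eta=0$. Fix $\bar w,\bar m>0$, $\bar s\in\mathbb R$ and distinct numbers $\xi_0=0,\xi_1,\xi_*$. For all sufficiently small $r>0$, there are parameters producing*
$$
w_j=\bar we^{r\xi_j},\qquad m_0=\bar m,\qquad m_1=\bar me^{r\bar s\xi_1}.
$$
*They can be chosen so that, as $r\to0$, we have $\beta,\gamma\to0$ and $m_*=\Psi_{\lambda(r)}$ with $\lambda(r)\to-D(\theta^\circ)/2$.*

*Proof.* Put $k=K''(\theta^\circ)$, and work in a neighborhood of $\theta^\circ$ on which $k/2\le K''\le2k$. Take $\theta_0=\theta^\circ$ and $\gamma=\sqrt r$. Since $x'(\theta)\ge k\gamma/2$, the equation $x(\theta_j)-x(\theta_0)=r\xi_j$ has a root with $|\theta_j-\theta^\circ|\le2|\xi_j|\sqrt r/k$.

As a function of $\beta$, the ratio $\{y(\theta_1)-y(\theta_0)\}/\{x(\theta_1)-x(\theta_0)\}$ vanishes at zero and has derivative at least $1/(4\gamma)$. It therefore equals $\bar s$ at some $\beta$ with $|\beta|\le4|\bar s|\gamma$.

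Choose $\alpha$ and $\Lambda$ to match $w_0$ and $m_0$. The convex hull in Theorem 1(a) shrinks to $\theta^\circ$, which proves the last claim. ∎

### S1.6 Proof of Theorem 2

(a) Tilting preserves log-concavity, and a convolution of log-concave densities is log-concave (Prékopa, 1973). Since $K''>0$, the law $\nu_\theta*N(0,\delta)$ has a log-concave density for every $\theta\in I$. Lemma S2 gives $-3/2\le-D(\theta)/2\le3/5$. Now apply Theorem 1(a) and Lemma S1.

For (b) and (c), we use the remainder formula for linear interpolation. If a twice differentiable function $g$ vanishes at $x_0$ and $x_1$, then
$$
g(x_*)=\tfrac12\ell_0\ell_1\,g''(\tilde x) \tag{S2}
$$
for some $\tilde x$ in the interval spanned by $x_0,x_1,x_*$.

(b) Here $\ell_0\ell_1\ge0$. If $\bar s\notin(0,1)$, Lemma S1 gives $m_*=\Psi_\lambda\ge\Psi_1$. If $\bar s\in(0,1)$, every Box–Cox curve is defined on all of $\mathbb R$ and has slope in $(0,1)$. Since $\lambda\ge-3/2$, equation (S1) gives
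$$
v_1''-v_\lambda''=s_1(1-s_1)-\lambda s_\lambda(1-s_\lambda)\le\tfrac14+\tfrac32\cdot\tfrac14=\tfrac58.
$$
Apply (S2) to $g=v_1-v_\lambda$.

(c) Let $|\lambda|\le3/2$ and $|\bar s|\le M$. For $d$ small in terms of $M$, the solution of (S1) through the value $\bar s$ stays within $[-M-1,M+1]$ on the interval spanned by the $x_j$. The slope of $v_\lambda$ is unbounded at any finite endpoint of its domain, so that domain contains this interval.

The function $q=s_\lambda(1-s_\lambda)$ satisfies $q'=\lambda(1-2s_\lambda)q$. Hence $q=\bar s(1-\bar s)\{1+O(d)\}$ on the interval. Applying (S2) to $v_\lambda-v_0$ gives
$$
\log(\Psi_\lambda/\Psi_0)=\tfrac12\lambda\,\bar s(1-\bar s)\,\ell_0\ell_1\{1+O(d)\}, \tag{S3}
$$
uniformly in $|\lambda|\le3/2$. Comparing this with the case $\lambda=1$ proves (c).

(d) Take $\delta=0$, and let $\nu$ have density proportional to $e^{-c|u|}$ on $[-1,1]$. Its skewness is zero. Its excess kurtosis is continuous in $c$, equals $-6/5$ at $c=0$, and tends to $3$ as $c\to\infty$. Thus $-D(0)/2$ takes every value $\lambda^\circ\in(-3/2,3/5]$.

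Apply Lemma S3 with $\theta^\circ=0$, $\bar w<1$, $\bar s=1/2$ and $(\xi_0,\xi_1,\xi_*)=(0,1,2)$. The cell laws are tilts of $\nu$, so selection is logistic. As $U$ is bounded and $\gamma\to0$, the function $E(W\mid U)$ tends uniformly to $\bar w$, and $W$ can be taken binary.

We obtain $m_*=\Psi_{\lambda(r)}$ with $\lambda(r)\to\lambda^\circ$. By strict monotonicity in Lemma S1, no smaller closed interval of exponents is valid. Moreover, (S3) gives
$$
\frac{\log(\Psi_1/m_*)}{\ell_0\ell_1}\to\frac{1-\lambda^\circ}{8},
$$
which approaches $5/16$ as $\lambda^\circ\downarrow-3/2$. ∎

### S1.7 Proof of Theorem 3

If $V$ has the stated form, then $D\equiv2v_2$, and Theorem 1(a) gives $m_*=\Psi_{-v_2}$.

Otherwise, $D$ takes different values at two points of $I$. Apply Lemma S3 at each point, with the same $\bar w,\bar m$, with $\bar s=1/2$, and with $(\xi_0,\xi_1,\xi_*)=(0,1,2)$. For small $r$, the two models have the same five means and different exponents. By Lemma S1, their values of $m_*$ differ. ∎

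### S1.8 Proof of Theorem 4

If $\beta=0$, all the $F_j$ are equal and both claims are immediate. Suppose $\beta\ne0$ and put $H=\Lambda e^{\beta U}$.

The law of $U$ is stochastically increasing in $\theta_j$. So is the law obtained by reweighting it by $H$. Indeed, this reweighting replaces $\nu_{\theta_j}$ by $\nu_{\theta_j+\beta}$, preserves the independence of $\Xi$ and $\eta$, and changes the law of $\eta$ in the same way in every cell.

Consider two cells, and use primes for the one in which $H$ is stochastically larger. Couple them so that $H\le H'\le\varepsilon$. The derivative of $1-e^{-h}$ lies in $[e^{-\varepsilon},1]$ on $[0,\varepsilon]$, so
$$
e^{-\varepsilon}(m'-m)\le F'-F\le m'-m. \tag{S4}
$$
Since $F\le m$ and $u\mapsto u^{e^{-\varepsilon}}$ is concave,
$$
F'/F\ge1+e^{-\varepsilon}(m'/m-1)\ge(m'/m)^{e^{-\varepsilon}}.
$$
Next, $F/m$ is the mean of the decreasing function $(1-e^{-H})/H$ under the reweighted law. Hence $F'/m'\le F/m$, or $F'/F\le m'/m$. For any two cells $i,j$, we conclude that
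$$
\log(F_i/F_j)=a_{ij}\log(m_i/m_j)\quad\text{for some }a_{ij}\in[e^{-\varepsilon},1].
$$

(a) By Theorem 1(a) and the homogeneity of (1), $m_*/m_1=\Psi_\lambda(m_0/m_1,1)$. Take $a=a_{*1}$ and $b=1/a_{01}$.

(b) Here $\tau_1\ge1$. Since $F_1\ge F_0$, (S4) gives $0\le F_1-F_0\le m_1-m_0$. Using $F_1\le m_1$ and Theorem 2(b),
$$
\Psi_1(F_0,F_1)=F_1+(\tau_1-1)(F_1-F_0)\le\Psi_1(m_0,m_1)\le m_*e^{5\ell_0\ell_1/16}.
$$
Finally, $F_*\ge m_*(1-e^{-\varepsilon})/\varepsilon\ge m_*e^{-\varepsilon/2}$. ∎
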